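# Space Lower Bounds for Monotone Dynamic Programming for the Knapsack Problem with Conflict Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pferschy and Schauer solved the knapsack problem with conflict graphs by dynamic programs that store $W$ numbers, up to a logarithmic factor. For $n$ items of total profit $P$, we have $W=P$ on trees, $W=2^kP$ on graphs of treewidth $k$, and $W=nP$ on chordal graphs. We show that all three bounds are optimal up to a factor $W^{o(1)}$ among monotone programs with $W^{O(1)}$ steps, provided that $2^{(\log W)^{0.95}}\le n\le P$. A monotone program applies to the item weights a sequence of arbitrary nondecreasing real functions of two arguments, fixed before the weights are known. With $W^{1-\varepsilon}$ registers such a program needs $W^{\Omega(\log\log W)}$ steps in the worst case. No complexity assumption is used. In the same parameter range, $W/2^{\sqrt{\log W}}$ registers and $W^{O(1)}$ steps are sufficient.

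## 1 Introduction

This paper deals with the memory needed to solve the *knapsack problem with conflict graph* (KCG). Its $n$ items are the vertices of a graph $G=(V,E)$ with $m$ edges. Item $j$ has a profit $p_j$ and a weight $w_j$, both positive integers, and $P$ denotes the sum of all profits. Given a capacity $c$ and a target $d$, the decision version asks for an independent set $I$ with

$$p(I)\ge d\qquad\text{and}\qquad w(I)\le c .$$

Pferschy and Schauer [16] gave pseudo-polynomial algorithms for trees, graphs of bounded treewidth and chordal graphs. They then reduced the space of these algorithms to $O(n+P\log n)$ for the first two classes and to $O(\min\{m,n\log n\}P+m)$ for the third. For treewidth $k$ their bound hides a factor $2^k$. Apart from the input, the algorithms therefore store $O(W\log n)$ numbers, where the *table size* $W$ is $P$, $2^kP$ and $nP$, respectively. Entries can always be recomputed instead of stored. Our aim is to find out how much more space can be saved in this way while the time remains polynomial in $W$.

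We use the following model. A *monotone program* has $S$ registers, which hold real numbers and are initially zero. Each of its $T$ steps writes a value $f(a,b)$ into a register. The operands $a,b$ are registers or input variables, and $f$ is any real function that is nondecreasing in both arguments. Different steps may use different functions. Inputs may be read any number of times and occupy no registers. The last step gives the output.

The program *solves* $(G,p,d,c)$ if its inputs are the weights and its output is at most $c$ exactly when the required set $I$ exists. The sequence of steps may depend on $G,p,d,c$ in any way, but not on the weights.

The recurrences of [16] are of this kind once their capacity tests, which only discard entries exceeding $c$, are omitted. They use only $\min$ and $+$. The model also permits maxima, rounding, thresholds and products of nonnegative numbers, all with unlimited precision, and a program need not follow any decomposition of $G$.

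All logarithms are binary. Put $\gamma=(\log W)^{-1/20}$. We call the parameters *admissible* if $W$ exceeds a sufficiently large absolute constant and

$$W^{\gamma}\le n\le P. \tag{1}$$

For each of the three graph classes and all admissible parameters, we construct an instance with at most $n$ items and total profit at most $P$ on which every monotone program satisfies

$$T\ \ge\ \frac1W\left(\frac{W^{1-\gamma}}{S}\right)^{(\log\log W)/50}. \tag{2}$$

Thus $T=W^{O(1)}$ forces $S\ge W^{1-O(1/\log\log W)}$. In particular, the space caused by the graph and the space caused by the profits multiply. Section 2 proves a lower bound for subset sum, and Sections 3 and 4 transfer it to the graph classes. Section 5 shows that a factor $2^{\sqrt{\log W}}$ can be saved in polynomial time. Section 6 treats approximation.

The lower bounds do not cover algorithms that subtract or that branch on the weights. For the subset sum result some such restriction is necessary, since algebraic methods solve that problem in pseudo-polynomial time and very little space [11, 15].

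Whether dynamic programming on tree-decompositions needs large tables was studied by Allender et al. [1] and by Pilipczuk and Wrochna [17], who relate the question for general algorithms to open separations of complexity classes. Chen et al. [5] prove space bounds for algorithms that make a single pass over a decomposition. For programs restricted to $(\min,+)$ or $(\max,+)$, lower bounds on the number of steps appear in Jukna [10], Korhonen [14], and Kluk and Nederlof [13]. Width hierarchies for monotone arithmetic computation are due to Arvind et al. [2] and to Dörfler and Rogovskyy [6]. Edmonds et al. [7] give a time-space trade-off for connectivity on jumping automata.

Without the bound on registers, our programs are the monotone real circuits of Pudlák [18] and of Haken and Cook [9]. We know of no earlier time-space trade-off for subset sum or KCG in this model, even with Boolean operations only.

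The closest work in method is the trade-off for resolution by Beame, Beck and Impagliazzo [4]. From it we take the idea of subdividing time recursively while following a subadditive measure of progress. We also use the separating pairs of Karchmer and Wigderson [12], and we remove small error sets as in Razborov [19] and Garg et al. [8].

## 2 Subset Sum with Missing Numbers

### 2.1 Definitions

Fix positive integers $a_1,\dots,a_\nu$ and a target $a^*$. The input is a vector $\omega\in\{0,1\}^\nu$, where $\omega_j=1$ means that $a_j$ is *missing*. It is a *yes-input* if some subset of the remaining numbers has sum $a^*$, and a *no-input* otherwise. A monotone program *decides* the instance if its output on every yes-input is smaller than its output on every no-input.

Throughout this section $r$ is a sufficiently large integer, $[N]=\{1,\dots,N\}$, and

$$N=r^2,\qquad \Lambda=s=N^4,\qquad \Gamma=(2\Lambda+1)^N,\qquad \eta=\frac1{8N},$$

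$$K=2^{N^6},\qquad M=K^N=2^{r^{14}},\qquad \delta=K^{-N^3/32}.$$

Since $\log\Gamma=O(N\log N)$, we have

$$\exp(-\Lambda\eta^2)\le\frac1{4\Gamma}\qquad\text{and}\qquad(4\Gamma)^{s+2}\le\sqrt K. \tag{3}$$

Let $\|\theta\|$ be the distance from $\theta$ to the nearest integer. For a uniformly random $\xi\in[0,1)^s$ and an integer $x$, put

$$\|x\|_\xi=\frac1s\sum_{j=1}^s\|\xi_jx\|.$$

This function is subadditive in $x$. We call $x$ *light* if $\|x\|_\xi\le\eta$.

A *form* is a nonzero integer vector $\lambda$ with entries in $[-\Lambda,\Lambda]$. A family of integer vectors is *scattered* if, for every form $\lambda$, its members $x$ have pairwise distinct values $\lambda\cdot x$.

Write $e(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$. In dimension $t\le N$ we use the function

$$\psi(\theta_1,\dots,\theta_t)=\prod_{i=1}^t\cos^{2\Lambda}(\pi\theta_i)=\sum_{\lambda\in\{-\Lambda,\dots,\Lambda\}^t}c_\lambda\, e(\lambda\cdot\theta).$$

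Its values lie in $[0,1]$. By the binomial theorem the $c_\lambda$ are nonnegative and sum to one, and $c_0$ is the largest of them. Hence $c_0\ge1/\Gamma$. Call a real vector *central* if $\|\theta_i\|\le\eta/2$ for all $i$. From $\cos^2(\pi\theta)\le\exp(-\pi^2\|\theta\|^2)$ and (3) we obtain $\psi\le1/(4\Gamma)$ on all vectors that are not central.

**Lemma 1** *Let $X$ be a scattered family of $K$ vectors in $\mathbb Z^t$, where $1\le t\le N$. With probability at least $1-\delta$, some member of $X$ has only light coordinates.*

**Proof:** For a nonempty $X'\subseteq X$ and a uniform $\theta\in[0,1)$, let $\Psi(\theta)$ be the average of $\psi(\theta x)$ over $x\in X'$. For each form $\lambda$, the average of $e(\theta\,\lambda\cdot x)$ has $L^2$-norm $|X'|^{-1/2}$, because its frequencies are distinct integers. The triangle inequality gives $\|\Psi-c_0\|_2\le|X'|^{-1/2}$, and therefore

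$$\Pr\left[\Psi<\frac1{2\Gamma}\right]\le\frac{4\Gamma^2}{|X'|}.$$

If $\Psi(\theta)\ge1/(2\Gamma)$, then $\theta x$ is central for at least a fraction $1/(4\Gamma)$ of $X'$.

Now start with $X_0=X$ and reveal $\xi_1,\dots,\xi_s$ in turn. Round $j$ *succeeds* if $\xi_jx$ is central for at least a fraction $1/(4\Gamma)$ of the $x\in X_{j-1}$. In that case $X_j$ consists of these vectors. Otherwise $X_j=X_{j-1}$.

We always have $|X_j|\ge K(4\Gamma)^{-s}$. By (3), each round fails with probability at most $K^{-1/2}$, whatever happened before. The probability of more than $\eta s$ failures is thus at most

$$2^sK^{-\eta s/2}=2^{N^4}K^{-N^3/16}\le\delta.$$

If at most $\eta s$ rounds fail, every coordinate of every $x\in X_s$ satisfies $\|x_i\|_\xi\le\eta/2+\eta/2=\eta$. □

### 2.2 The Instance

Let $H=(3\Lambda MN)^r$. Choose $h_1,\dots,h_N\in[H]$ such that

$$\sum_i v_ih_i\ne0\quad\text{for all }v\in\mathbb Z^N\text{ with }1\le|\operatorname{supp}v|\le r\text{ and }\max_i|v_i|\le\Lambda M. \tag{4}$$

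Such a choice exists. There are at most $(2\Lambda MN+1)^r<H$ vectors $v$, and each is orthogonal to a random $h$ with probability at most $1/H$.

For $z\in[M]^N$ let $x(z)=(h_1z_1,\dots,h_Nz_N)$. Call $z$ *generic* if $v\cdot x(z)\ne0$ for all nonzero integer vectors $v$ with entries in $[-2\Lambda,2\Lambda]$. At most a fraction $(4\Lambda+1)^N/M\le1/2$ of all $z$ is not generic.

The coordinate sum of $x(z)$ lies in $[Q]$, where $Q=NMH$. Hence there is an $x^*\in[Q]$ such that the set $Z$ of generic $z$ with $\sum_ih_iz_i=x^*$ satisfies

$$|Z|\ge\frac{M^N}{2Q}. \tag{5}$$

Our instance contains the number $Q+h_iu$ for every pair $(i,u)\in[N]\times[M]$. Its target is $a^*=NQ+x^*$. We have $Q\le M^{r+2}$, there are $\nu=NM\le M^2$ numbers, and their total is at most $2NMQ\le M^{r+3}$.

We use two kinds of inputs:

- For $z\in Z$, the input $\omega^z$ retains exactly the pairs $(i,z_i)$. It is a yes-input.
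- For $\xi\in[0,1)^s$, the input $\omega^\xi$ retains exactly the pairs $(i,u)$ for which $h_iu$ is light.

Let $\operatorname{Miss}(z,\xi)$ be the set of positions $i\in[N]$ for which $h_iz_i$ is not light. Let $\Omega_0=\{\xi:\|x^*\|_\xi>1/8\}$.

**Lemma 2** *For every $\xi\in\Omega_0$, the input $\omega^\xi$ is a no-input. For every $z\in Z$ and $i\in[N]$, the set of $\xi\in\Omega_0$ with $\operatorname{Miss}(z,\xi)\subseteq\{i\}$ has measure at least $K^{-1/2}$.*

**Proof:** All numbers lie in $(Q,Q+Q/N]$, so a subset with sum $a^*$ has exactly $N$ members. If none of them is missing from $\omega^\xi$, then $x^*$ is a sum of $N$ light integers. Then $\|x^*\|_\xi\le N\eta=1/8$, which proves the first claim.

For the second claim, let $x'$ be $x(z)$ with its $i$-th coordinate replaced by $x^*$. Since $z$ is generic, $\lambda\cdot x'\neq0$ for every form $\lambda$. Let $\mathbf e_i$ be the $i$-th unit vector. The mean of $\psi(\theta x'-\mathbf e_i/2)$ over $\theta\in[0,1)$ is then $c_0\ge1/\Gamma$. So $\theta x'-\mathbf e_i/2$ is central with probability at least $1/(4\Gamma)$.

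This happens for all of $\theta=\xi_1,\dots,\xi_s$ with probability at least $(4\Gamma)^{-s}\ge K^{-1/2}$. In that event $\operatorname{Miss}(z,\xi)\subseteq\{i\}$ and $\|x^*\|_\xi\ge1/2-\eta/2>1/8$. □

### 2.3 The Depth of a Gate

Fix a monotone program that decides the instance with $S$ registers and $T\le M^N$ steps. A *gate* is an input variable, an initial zero, or the result of a step. A gate $g$ *separates* $(z,\xi)$ if $g(\omega^z)<g(\omega^\xi)$.

The output separates every pair in $Z\times\Omega_0$. If a step separates a pair, then by monotonicity so does one of its operands. An input variable $(i,u)$ can separate $(z,\xi)$ only if $i\in\operatorname{Miss}(z,\xi)$.

For $U\subseteq[N]$ define

$$Y(g,z,U)=\{\xi: g\text{ separates }(z,\xi)\text{ and }\operatorname{Miss}(z,\xi)\subseteq U\}.$$

Start with $\Omega=\Omega_0$. As long as some set $Y(g,z,U)\cap\Omega$, with $g$ a step, is nonempty and has measure at most $\delta$, delete it from $\Omega$. Each triple $(g,z,U)$ is used at most once, so the deleted measure is at most

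$$\delta\,T M^N2^N\le\delta M^{3N}=K^{3N^2-N^3/32}\le1/K. \tag{6}$$

From now on $\Omega$ is the final set. For every step $g$, each set $Y(g,z,U)\cap\Omega$ is empty or has measure greater than $\delta$.

Call $U$ *critical* for $(g,z)$ if $Y(g,z,U)\cap\Omega\ne\emptyset$. Supersets of critical sets are critical. The empty set is not critical, because $\omega^\xi$ is a no-input for $\xi\in\Omega$. The *depth* of $g$ on $U$ is

$$\operatorname{dep}_z(g,U)=\min\{|F|:U\setminus F\text{ is not critical for }(g,z)\}.$$

**Lemma 3** *For every $z\in Z$ the following statements hold.*

1. *Removing an element from $U$ leaves the depth unchanged or lowers it by one.*
2. *Initial zeros have depth $0$, and input variables have depth at most $1$.*
3. *The depth of a step is at most the sum of the depths of its operands.*
4. *The output has depth $N$ on $[N]$.*

**Proof:** Statement 1 follows from the definition. A constant separates no pair, and every critical set of the input variable $(i,u)$ contains $i$. This gives statement 2.

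For statement 3, suppose that $U\setminus F_1$ is not critical for the first operand and $U\setminus F_2$ is not critical for the second. Then $U\setminus(F_1\cup F_2)$ is critical for neither, and hence not for the step.

By Lemma 2 and (6), every singleton is critical for the output. This gives statement 4. □

The next lemma says that a fixed gate can have large depth on one set, and depth zero on a subset, only for few $z$.

**Lemma 4** *Let $g$ be a step, $U\subseteq U'\subseteq[N]$ and $0\le j\le r$. Fix the coordinates outside $U'$. Let $B$ be the set of $z\in Z$ with these coordinates such that*

$$\operatorname{dep}_z(g,U')\ge j\qquad\text{and}\qquad\operatorname{dep}_z(g,U)=0.$$

*Then the restrictions of the members of $B$ to $U'\setminus U$ form at most a fraction $(K\Gamma/M)^j$ of $[M]^{U'\setminus U}$.*

**Proof:** We use induction on $j$. The case $j=0$ is trivial. Let $j\ge1$ and $B\ne\emptyset$, so that $U\ne U'$.

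*A short list of equations.* Suppose that $z^1,\dots,z^K\in B$ are such that the restrictions of $x(z^1),\dots,x(z^K)$ to $U'\setminus U$ are scattered. Number them so that $g(\omega^{z^1})$ is largest.

The set $U'$ is critical for $(g,z^1)$, so $Y(g,z^1,U')\cap\Omega$ has measure greater than $\delta$. By Lemma 1 it contains a point $\xi$ for which some $x(z^l)$ is light on all of $U'\setminus U$. Outside $U'$, the vector $z^l$ agrees with $z^1$. Hence $\operatorname{Miss}(z^l,\xi)\subseteq U$. Moreover,

$$g(\omega^{z^l})\le g(\omega^{z^1})<g(\omega^\xi).$$

Thus $U$ is critical for $(g,z^l)$, which contradicts $z^l\in B$.

A maximal subfamily of $B$ with scattered restrictions therefore has fewer than $K$ members. By maximality, each $z\in B$ agrees with one of these members under some form on $U'\setminus U$. So each $z\in B$ satisfies one of at most $K\Gamma$ equations $\lambda\cdot x(z)=\text{const}$, where $\lambda$ is a form supported in $U'\setminus U$.

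*Counting the solutions.* Consider one such equation, and let $F$ be the support of $\lambda$. By (4), two different solutions in $[M]^F$ differ in more than $r$ coordinates.

If $|F|\ge j$, then any $j$ coordinates in $F$ are determined by the others. The equation accounts for a fraction of at most $M^{-j}$.

If $|F|<j$, then the equation determines $z$ on $F$. By Lemma 3, $\operatorname{dep}_z(g,U'\setminus F)\ge j-|F|$. The induction hypothesis for $U\subseteq U'\setminus F$ bounds the fraction by

$$M^{-|F|}(K\Gamma/M)^{j-|F|}.$$

In both cases the fraction is at most $(K\Gamma)^{j-1}M^{-j}$. Summing over the equations completes the proof. □

### 2.4 The Trade-off

Let $\tau=\lceil\log T\rceil$, and let the registers remain unchanged from time $T$ to time $2^\tau$. The *dyadic intervals* are those obtained from $[0,2^\tau]$ by repeated halving.

Fix $z\in Z$. Let $D_t(U)$ be the largest depth on $U$ among the gates held in the registers at time $t$. Lemma 3 gives

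$$D_0(U)=0,\qquad D_{2^\tau}([N])=N,\qquad D_{t+1}(U)\le2\max\{D_t(U),1\}. \tag{7}$$

A *chain of length $j$ from $U$* consists of sets $U=U_0\supseteq U_1\supseteq\dots\supseteq U_j$ and steps $g_1,\dots,g_j$ with

$$\operatorname{dep}_z(g_i,U_{i-1})\ge r\qquad\text{and}\qquad\operatorname{dep}_z(g_i,U_i)=0\qquad(1\le i\le j).$$

**Lemma 5** *Let $[\alpha,\beta]$ be a dyadic interval with $D_\alpha(U)<r$ and $D_\beta(U)\ge8^jr$. Then there are a chain of length $j$ from $U$ with $|U\setminus U_j|\le2\cdot8^jr$, and a nested family of dyadic subintervals of $[\alpha,\beta]$, such that each $g_i$ is held in a register at the midpoint of one of these intervals.*

**Proof:** We use induction on $j$, the case $j=0$ being trivial. Put $R=8^jr$.

If the midpoint $\mu$ satisfies $D_\mu(U)<r$ or $D_\mu(U)\ge R$, then one half of the interval again satisfies the hypothesis, and we pass to it. By (7), no interval of length one satisfies the hypothesis. We may therefore assume $r\le D_\mu(U)<R$. Let $g$ be a gate in the registers at time $\mu$ that attains this depth. It is a step, since its depth is positive.

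*Case 1.* Suppose that $\operatorname{dep}_z(g,U)\le R/2$. Remove at most $R/2$ elements from $U$ to get a set $U_1$ on which $g$ has depth zero. Then $D_\alpha(U_1)<r$ and $D_\beta(U_1)\ge R/2$. Put $g_1=g$ and append the chain of length $j-1$ from $U_1$ given by induction. At most $R/2+R/4$ elements are removed in total.

*Case 2.* Suppose that $\operatorname{dep}_z(g,U)>R/2$. First take a chain of length $j-1$ from $U$. It removes at most $R/4$ elements, so the depth of $g$ on $U_{j-1}$ lies between $R/4\ge r$ and $R$. Put $g_j=g$ and remove at most $R$ further elements to make this depth zero. At most $R/4+R$ elements are removed in total.

In both cases we add the current interval to the nested family obtained by induction. □

**Theorem 1** *For every sufficiently large integer $r$ and $M=2^{r^{14}}$, there is a subset sum instance with at most $M^2$ numbers, of total at most $M^{r+3}$, such that every monotone program deciding it satisfies*

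$$T\ge M^{-(r+2)}\left(\frac{M^{r-1}}S\right)^{\lfloor\log_8r\rfloor}.$$

**Proof:** Take the instance of Section 2.2 and put $\ell=\lfloor\log_8r\rfloor$. If $T>M^N$, the bound is immediate. Otherwise the preceding lemmas apply. Since $8^\ell r\le N$, Lemma 5 and (7) give every $z\in Z$ a chain of length $\ell$ from $[N]$.

*Number of chains.* The intervals of a nested family contain a common unit interval, which can be chosen in $2^\tau\le2T$ ways. Each $g_i$ is then specified by one of $\tau$ larger intervals and one of $S$ registers. The sets $U_i$ can be chosen in at most $(\ell+1)^N$ ways. Hence at most $2T(\tau S)^\ell(\ell+1)^N$ different chains occur.

*Vectors per chain.* Fix a chain. Choose the coordinates of $z$ on $U_0\setminus U_1$, then on $U_1\setminus U_2$, and so on. By Lemma 4 with $j=r$, at most a fraction $(K\Gamma/M)^r$ of the choices is possible at each stage. So the chain serves at most a fraction $(K\Gamma/M)^{r\ell}$ of $[M]^N$.

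Together with (5), these counts give

$$\frac1{2Q}\le2T(\tau S)^\ell(\ell+1)^N\left(\frac{K\Gamma}M\right)^{r\ell}.$$

We have $\tau\le N^8$. Hence $4\tau(\ell+1)^N(K\Gamma)^r=2^{O(r^{13})}\le M$. It follows that $T\ge Q^{-1}(M^{r-1}/S)^\ell$, and $Q\le M^{r+2}$. □

**Remark.** The instance is a reachability problem in the layered digraph of partial sums, which has at most $M^{r+6}$ vertices. Consequently, for fixed $\varepsilon>0$, monotone programs for directed $s$-$t$ connectivity on $v$ vertices with $v^{1-\varepsilon}$ registers need $v^{\Omega(\log\log v)}$ steps.

## 3 Conflict Graphs of Bounded Treewidth

We split the subset sum equation into two congruences. One is verified by the conflicts and the other by the profits.

Given admissible parameters, put $r=\lfloor(\log W)^{1/15}\rfloor-1$. Let $a_1,\dots,a_\nu,a^*$ be the instance of Theorem 1. From $(r+1)^{15}\le\log W<(r+2)^{15}$ we get

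$$M^{r+15}\le W\le M^{r+O(1)},\qquad M=W^{o(\gamma)},\qquad\lfloor\log_8r\rfloor\ge\frac{\log\log W}{50}. \tag{8}$$

By (1), $n$ therefore exceeds any fixed power of $M$ once $W$ is large.

A *checker modulo $q$* consists of a graph with distinguished vertices $y_1,\dots,y_\nu$, a list $\mathcal K$ of cliques, and nonnegative integer *base profits* that are positive on all other vertices. An independent set is *tight* if it meets every clique in $\mathcal K$. We require two properties:

- The sets $\{i:y_i\in I\}$, for tight $I$, are exactly the sets $X$ with $\sum_{i\in X}a_i\equiv a^*\pmod q$.
- All tight sets have the same base profit $p^*$.

The *cost* of the checker is the sum of its base profits. Its *completion* is obtained by adding $\nu$ isolated vertices and then one vertex adjacent to all others.

**Lemma 6** *Let the parameters be admissible, and let $q$ be a power of two with $qP\ge W/M^3$. Let $G$ be the completion of a checker modulo $q$ of cost at most $n/4$. Then $G$ has at most $n$ vertices, and there are $p,d,c$, with total profit at most $P$ and $d\le P$, such that every monotone program solving $(G,p,d,c)$ satisfies (2).*

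**Proof:** The number of vertices is at most $n/4+2\nu+1\le n$.

*Profits.* Choose an odd integer $q'$ with $P/(8\nu)<q'\le P/(4\nu)$. By (8), $qq'>W/(8M^5)>M^{r+3}$. So a subset of the $a_i$ has sum $a^*$ exactly when its sum is congruent to $a^*$ modulo both $q$ and $q'$.

Let $\bar a_i\in[q']$ be congruent to $a_i$ modulo $q'$, and add $\bar a_i$ to the base profit of $y_i$. The $\nu$ added vertices get profit $q'$ each, and the universal vertex gets profit $1$. The total is at most $n/4+2\nu q'+1\le P$.

Put $d=p^*+\bar a$, where $\bar a\equiv a^*\pmod{q'}$ and $\nu q'\le\bar a<(\nu+1)q'$. Then $1<d\le P$.

*Weights.* Let $b(v)$ be the number of cliques in $\mathcal K$ that contain $v$, and let $C=|\mathcal K|+1$. Given $\omega$, put

$$w_v=Cp_v-b(v),\qquad c=Cd-|\mathcal K|,$$

and then add $\omega_i$ to the weight of $y_i$. All weights are positive. Every independent set $I$ has $b(I)\le|\mathcal K|$ and satisfies

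$$w(I)-c=C\bigl(p(I)-d\bigr)+\bigl(|\mathcal K|-b(I)\bigr)+\sum_{y_i\in I}\omega_i.$$

If $p(I)\ge d$, all three terms are nonnegative. Hence $I$ is a solution exactly when $p(I)=d$, it meets all cliques in $\mathcal K$, and it contains no $y_i$ with $a_i$ missing.

*Equivalence.* A solution cannot contain the universal vertex, since $d>1$. Its set $X=\{i:y_i\in I\}$ satisfies the congruence modulo $q$ by tightness and the congruence modulo $q'$ by $p(I)=d$. So $\omega$ is a yes-input.

Conversely, let $X$ index a set of retained numbers with sum $a^*$, and take a tight set for $X$. The difference $\bar a-\sum_{i\in X}\bar a_i$ is one of $0,q',\dots,\nu q'$. The added vertices can therefore raise the profit to exactly $d$.

Each weight is a constant or a nondecreasing function of one $\omega_i$, and these functions can be absorbed into the steps. A program solving $(G,p,d,c)$ thus decides the subset sum instance with the same $S$ and $T$.

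If $S>W^{1-\gamma}$, then (2) is trivial. Otherwise it follows from Theorem 1 and (8), since $M^{r+2}\le W$ and $M^{r-1}\ge W^{1-\gamma}$. □

### 3.1 Trees

The edgeless graph on $y_1,\dots,y_\nu$, with no cliques and with base profits zero, is a checker modulo $1$. Its completion is a star. Lemma 6 gives the first case.

**Theorem 2** *Let $W=P$ and let the parameters be admissible. There is an instance $(G,p,d,c)$ on a star, with at most $n$ items and total profit at most $P$, for which every monotone program satisfies (2).* □

### 3.2 The General Case

For treewidth $k$ we let the graph carry a binary counter. To obtain the base $2$ in $2^k$, each stored bit must occupy only one place in a bag.

**Theorem 3** *Let $k\ge1$, let $W=2^kP$, and let the parameters be admissible. There is an instance $(G,p,d,c)$ on a connected graph of pathwidth, and hence treewidth, at most $k$, with at most $n$ items and total profit at most $P$, for which every monotone program satisfies (2).*

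**Proof:** For $k\le12$, apply Lemma 6 to the checker of Section 3.1. Otherwise put $k'=k-12$ and $q=2^{k'}$.

*The counter.* Let $a_{i,j}$ be bit $j$ of $a_i$. For $1\le i\le\nu$ and $0\le j<k'$, consider the equation

$$u_{i-1,j}+e_{i,j}+a_{i,j}y_i=u_{i,j}+2e_{i,j+1}$$

in binary variables. Here $u_{0,j}=e_{i,0}=0$ are constants, and $u_{\nu,j}$ is fixed to bit $j$ of $a^*$. These equations perform binary addition with carries $e_{i,j}$. A vector $y$ extends to a solution exactly when $\sum_ia_iy_i\equiv a^*\pmod q$. Each equation has at most five variables, among which we always count $y_i$, and at most eight satisfying assignments.

*The checker.* Create one vertex for each variable and one for each satisfying assignment of each equation. For every equation, put the following cliques into $\mathcal K$:

- the set of all its assignments;
- for each of its variables $v$, the vertex $v$ together with those assignments that set $v=0$.

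Two vertices are adjacent if they share one of these cliques.

A tight set contains one assignment of every equation. It contains the vertex $v$ exactly when these assignments set $v=1$. So tight sets correspond exactly to solutions of the system.

Give each vertex the number of cliques containing it as its base profit. Every tight set then has base profit $|\mathcal K|$. The cost is at most $(8+5\cdot9)\nu k'\le53M^2\log W\le n/4$.

*The width.* For each pair $(i,j)$, form a bag from the assignments of its equation and the vertices

$$y_i,\quad e_{i,j},\ e_{i,j+1},\quad u_{i,0},\dots,u_{i,j},\quad u_{i-1,j},\dots,u_{i-1,k'-1},$$

omitting constants. In lexicographic order these bags form a path decomposition of width at most $k'+11$. The completion has pathwidth at most $k'+12=k$, and Lemma 6 applies. □

We may take $n=\lceil W^\gamma\rceil=W^{o(1)}$ here. So even $n^{O(1)}(2^kP)^{1-\varepsilon}$ registers do not suffice for monotone programs with $W^{O(1)}$ steps.

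## 4 Chordal Conflict Graphs

A clique holds only one item of a solution, but the choice of that item can record a residue modulo almost $n$. We arrange these choices as intervals on a line.

**Theorem 4** *Let $W=nP$ and let the parameters be admissible. There is an instance $(G,p,d,c)$ on a connected chordal graph, with at most $n$ items and total profit at most $P$, for which every monotone program satisfies (2).*

**Proof:** Let $q$ be the power of two with $n/(16\nu)<q\le n/(8\nu)$. Then $qP\ge W/M^3$. Consider the segment $J=[0,\ \nu q+(a^*\bmod q))$.

*The checker.* For $1\le i\le\nu$, $0\le\rho<q$ and $b\in\{0,1\}$, create a vertex $(i,\rho,b)$ for the interval

$$\bigl[(i-1)q+\rho,\ \ iq+((\rho+ba_i)\bmod q)\bigr),$$

provided that it lies in $J$. We call $i$ its *layer*. Intersecting intervals are adjacent. The vertex $y_i$ is adjacent to all vertices $(i,\rho,0)$.

All intervals of layer $i$ contain the point $iq-1$, so the neighbors of $y_i$ form a clique. The graph thus arises from an interval graph by adding simplicial vertices, and it is chordal. Its completion is chordal as well.

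For each integer point of $J$, put the set of intervals containing it into $\mathcal K$. For each $i$, also put the closed neighborhood of $y_i$ into $\mathcal K$.

*Tight sets.* The intervals of a tight set partition $J$. The first starts at $0$, and each further one starts where its predecessor ends. So there is exactly one interval $(i,\rho_i,b_i)$ in each layer, with $\rho_1=0$ and $\rho_{i+1}\equiv\rho_i+b_ia_i\pmod q$. The last interval ends at the end of $J$, which means $\sum_ib_ia_i\equiv a^*\pmod q$. The cliques of the second kind force $y_i$ to be chosen exactly when $b_i=1$. Conversely, every vector $(b_i)$ satisfying the congruence gives such a tight set.

Give the intervals base profit $1$ and the vertices $y_i$ base profit $0$. Every tight set has base profit $\nu$, and the cost is at most $2\nu q\le n/4$. Lemma 6 applies. □

## 5 Attainable Space Reductions

The factor $W^{o(1)}$ left open by the lower bounds cannot be removed. We show this by computing tables in blocks, as Barnes et al. [3] do for connectivity, and by splitting the tree recursively, as in [1].

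**Theorem 5** *Suppose that $G$ has a tree-decomposition in which every bag has at most $q$ independent subsets. For all $p,d,c$ and every integer $\kappa$ with $2\le\kappa\le P$, there is a monotone program solving $(G,p,d,c)$ with $O(qP\log\kappa/\kappa)$ registers and $(qP)^{O(1)}\kappa^{O(\log\kappa)}$ steps. It uses only $\min$, $+$ and constants.*

**Proof:**

*The recurrence.* Root the decomposition. For every item $i$, attach a new leaf with bag $\{i\}$ to a bag containing $i$. Duplicate bags so that each node has at most two children. For a node $x$ with bag $B_x$, let $V_x$ be the set of items whose new leaves lie in its subtree, and put $P_x=p(V_x)$. Keep only the new leaves and the nodes that have new leaves in the subtrees of both children. These form a binary tree with $n$ leaves.

Let $F_x(\sigma,j)$ be the minimum of $w(I\cap V_x)$ over the independent sets $I$ of $G$ with $I\cap B_x=\sigma$ and $p(I\cap V_x)=j$. At a leaf, each entry is $0$, an input weight, or $\infty$. If $x$ has children $y$ and $z$, then

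$$F_x(\sigma,j)=\min\{F_y(\sigma',j')+F_z(\sigma'',j-j')\}. \tag{9}$$

The minimum runs over all $j'$ and all $\sigma',\sigma''$ such that some independent set has traces $\sigma,\sigma',\sigma''$ on $B_x,B_y,B_z$.

Restricting an optimal set shows that the left side is at least the right side. For the converse, every edge leaving $V_y$ meets $B_y$, and $V_y\setminus B_y$ avoids $B_x\cup B_z$. So the part of an independent set in $V_y$ can be replaced by that of any other independent set with the same trace on $B_y$. This preserves independence and all three traces. The same holds for $z$.

The output is the smallest root entry with $j\ge d$. The constant $c+1$ can replace $\infty$.

*Direct evaluation.* In a depth-first evaluation of the subtree of $x$, the completed tables in memory belong to disjoint subtrees. Since profits are positive, $O(qP_x)$ registers suffice.

*Evaluation in blocks.* Divide the profit range into $O(\kappa)$ windows of length $L=\lceil P/\kappa\rceil$. A *block* is a table restricted to one window, with all other entries regarded as $\infty$. It occupies at most $qL$ registers. There are two kinds of tasks:

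- A *closed task* at $v$ asks for one block of $F_v$. Its size is $P_v$.
- An *open task* $(u,v)$, where $u$ lies in the subtree of $v$, asks for one block of the table obtained at $v$ when $F_u$ is replaced by a stored block. Its size is $P_v-P_u$.

A task of size at most $L$ is solved directly in $O(qL)$ registers. In the open case, this is possible because the finite entries of each table on the path from $u$ to $v$ lie in a range of length $2L$. A closed task at a leaf is also solved directly. Every other task, of size $\Delta$, is split as follows.

For an open task, let $x$ be the lowest node on the path with $P_x-P_u>\Delta/2$. Let $y$ be its child on the path and $z$ its other child. The open tasks $(u,y)$ and $(x,v)$ have size at most $\Delta/2$, and the closed task at $z$ has size at most $\Delta$.

For each triple of windows at $y$, $z$ and $x$, compute the blocks at $y$ and $z$, combine them by (9), and pass the resulting block to the task $(x,v)$. Accumulate the entrywise minimum. This is correct because (9) distributes over minima.

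For a closed task, let $x$ be a lowest node in the subtree of $v$ with $P_x>\Delta/2$. Proceed in the same way, using the closed tasks at its children and the open task $(x,v)$. All of them have size at most $\Delta/2$. If $x$ is a leaf, its blocks are written down directly.

*Space and time.* The size is halved at least once in every two levels, so the recursion has depth $O(\log\kappa)$. Each level stores $O(1)$ blocks, and each task makes $O(\kappa^3)$ calls. Solving the $O(\kappa)$ closed tasks at the root gives the stated bounds. □

We have $q\le2^{k+1}$ for treewidth $k$, and $q\le n+1$ for a clique tree of a chordal graph. For admissible parameters we may choose $\kappa=2^{\lceil2\sqrt{\log W}\rceil}\le P$. This gives $W^{O(1)}$ steps and at most $W/2^{\sqrt{\log W}}$ registers. Table 1 collects the results.

| conflict graph | $W$ | used in [16] | sufficient | necessary |
|---|---|---|---|---|
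| tree | $P$ | $O(P\log n)$ | $W/2^{\sqrt{\log W}}$ | $W^{1-O(1/\log\log W)}$ |
| treewidth $k$ | $2^kP$ | $O(2^kP\log n)$ | $W/2^{\sqrt{\log W}}$ | $W^{1-O(1/\log\log W)}$ |
| chordal | $nP$ | $O(\min\{m,n\log n\}P)$ | $W/2^{\sqrt{\log W}}$ | $W^{1-O(1/\log\log W)}$ |

Table 1: Registers of monotone programs with $W^{O(1)}$ steps, for admissible parameters. Storage of the input is not counted.

The exponent of the space is thus determined, but the full trade-off is not. With $\sqrt P$ registers on trees, for example, we only place the number of steps between $P^{\Omega(\log\log P)}$ and $P^{O(\log P)}$.

## 6 Consequences for Approximation

A monotone program is *$\varepsilon$-approximate* for $(G,p,d,c)$ if its output is at most $c$ whenever the optimal profit is at least $d$, and greater than $c$ whenever the optimal profit is below $(1-\varepsilon)d$. The usual approximation scheme rounds the profits to multiples of $\varepsilon d/n$ and then runs an exact recurrence. The rounding does not involve the weights, so it produces programs of this kind.

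**Theorem 6** *Let $P=\lceil1/\varepsilon\rceil-1$ and let the parameters be admissible. The bound (2) holds for all $\varepsilon$-approximate monotone programs for the instances of Theorems 2, 3 and 4.*

**Proof:** These instances have $d\le P<1/\varepsilon$, so $d-1<(1-\varepsilon)d$. Since profits are integers, an $\varepsilon$-approximate program solves the instance exactly. □

In this range, monotone approximation schemes with $W^{O(1)}$ steps therefore need $(1/\varepsilon)^{1-o(1)}$ registers on trees, $(2^k/\varepsilon)^{1-o(1)}$ on graphs of treewidth $k$, and $(n/\varepsilon)^{1-o(1)}$ on chordal graphs.
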